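# Minimax real-time forecasting for functional stochastic regression models with a diffusive covariate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A heteroscedastic regression model with martingale difference errors is studied when the covariate is a stationary infinite-dimensional process of diffusion type, sampled with a step $\Delta\to0$. To forecast the regression and the conditional variance at the newest curve, Aboubacar and Chaouch proposed two Robbins–Monro recursions with a moving argument, and left their theory open. We show that, with constant step sizes, these recursions are asymptotically minimax over Lipschitz classes, constant included. They store two numbers, whereas their competitors may store every curve and know the law of the covariate.

The sharp constants require the coordinates of the covariate to behave locally as independent standard Brownian motions, as in the stochastic heat equation. They are obtained for exogenous errors, with a regression smoothness above $1/4$ when the variance is the target. For the regression with a fixed one-step signal-to-noise ratio, the sharp constant is also obtained when the errors may drive future curves. After a burn-in period, optimality lasts for all sample sizes polynomial in $1/\Delta$, and in Gaussian examples up to a stretched exponential size whose order is determined. Minimax exponents over Hölder classes of order at most one are obtained without the local Brownian condition.

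**KEYWORDS** Conditional variance; functional data; Robbins–Monro algorithms; exponential smoothing; exact minimax risk

**MATHEMATICS SUBJECT CLASSIFICATIONS** 62G08; 62L20; 62M20; 62C20

## 1. Introduction

Kernel estimation with a functional covariate has a well-developed theory [1]. It covers ergodic data [2], the conditional variance [3] and recursive computation [4]. Building on [5], Aboubacar and Chaouch [6] obtained rates for Robbins–Monro estimators of the regression and the variance at a fixed curve. These rates require polynomial small ball probabilities. For independent, genuinely infinite-dimensional covariates, the available lower bounds decrease more slowly than any power of the sample size [7,8].

In this paper, $X=(X(t))_{t\in\mathbb R}$ is a stationary process with values in an infinite-dimensional separable Hilbert space $\mathcal E$, and $X_i=X(i\Delta)$. The responses follow the model
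$$Y_i=r(X_i)+\sigma(X_i)\varepsilon_i,\qquad i\in\mathbb Z,\tag{1}$$
$$\mathbb E(\varepsilon_i\mid\mathcal G_{i-1})=0,\qquad \operatorname{Var}(\varepsilon_i\mid\mathcal G_{i-1})=1,\tag{2}$$
where $\mathcal G_{i-1}$ is generated by $X_i$ and $(X_j,\varepsilon_j)_{j<i}$. Condition (2) allows *feedback*: an error may influence later curves. We call the errors *exogenous* if (2) also holds for the $\sigma$-field $\mathcal G^*_{i-1}$ generated by $\mathcal G_{i-1}$ and the whole process $X$. A forecaster observes $(X_i,Y_i)_{1\le i<n}$ and $X_n$, and estimates $r(X_n)$ or $\sigma^2(X_n)$.

An estimator maintained at a fixed curve cannot do this, since $X_n$ is not known in advance. In their application, the authors of [6] therefore update the previous forecast, although it was made at a different curve. Their Remark 2 points out that the resulting recursions fall outside their theory and leaves them for future study. The underlying question is how much accuracy is lost by discarding the past curves.

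We prove that, for a diffusive infinite-dimensional covariate and over a very wide range of sample sizes, no worst-case accuracy is lost. Let $L$ be the Lipschitz constant of the target, let $\bar\sigma$ bound $\sigma$, and put $\delta=L\sqrt\Delta$. Under the assumptions of Section 3, the minimax mean squared errors are asymptotically as follows, and constant step sizes attain each of them.

| Target | Setting | Minimax risk |
|---|---|---|
| $r(X_n)$ | exogenous errors, $\delta$ bounded | $\delta(\delta+\sqrt{\delta^2+4\bar\sigma^2})/2$ |
| $r(X_n)$ | feedback allowed, $\delta$ fixed | $\delta^2+2\delta\bar\sigma$ |
| $\sigma^2(X_n)$ | exogenous errors of kurtosis at most $\kappa$, $L$ fixed, $r$ Hölder of order above $1/4$ | $\sqrt{\kappa-1}\,\bar\sigma^2\delta$ |

With constant step sizes the recursions are exponential smoothers, and much is known about these. Muth [9] proved their optimality for a random walk observed in noise; the first value in the table is the Kalman filter error in that model. Cox [10] computed their risk for stationary series. Optimal volatility filters are studied in [11,12], minimax prediction over spectral classes in [13], and the tracking of drifting sequences in [14,15].

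In those works the signal is not an unknown fixed function of an observed covariate. Here it is, so a forecaster can try to learn the function, or its local slope. For a scalar state variable, such information is known to help [16]. Our main contribution is a lower bound, with the exact constant, showing that in infinite dimension it does not. We know of no earlier bound of this kind.

The effect of a rough mean on variance estimation was determined in [17,18] for one-dimensional designs, and we adapt the moment-matching argument of [17]. We also use the forward–backward martingale decomposition [19,20], random metric partitions [21,22] and the van Trees inequality [23].

Section 2 defines the recursions and the risks. Section 3 states the main results, and Section 4 applies them to functional diffusions. The proofs are given in Section 5, with three lemmas in the Appendix.

## 2. Real-time forecasting of the regression and the conditional variance

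For step sizes $\theta,\tau\in(0,1)$, set $\hat r_1=Y_1$, $\hat\sigma_1^2=0$ and
$$\hat r_{i+1}=\hat r_i+\theta\,(Y_i-\hat r_i),\tag{3}$$
$$\hat\sigma^2_{i+1}=\hat\sigma^2_i+\tau\big\{(1-\theta/2)(Y_i-\hat r_i)^2-\hat\sigma^2_i\big\}.\tag{4}$$
For $n\ge2$, these are the forecasts of $r(X_n)$ and $\sigma^2(X_n)$. They are the recursions (26)–(27) of [6] with two changes. The kernel-dependent step sizes used there are replaced by constants. The factor $1-\theta/2$ is a degrees-of-freedom correction, which is not needed when $r$ is Lipschitz (Remark 2).

Fix $\bar\sigma>0$. For $0<\alpha\le1$, let $\mathcal R_\alpha(L)$ be the class of functions satisfying $|r|\le L$ and $|r(x)-r(y)|\le L\|x-y\|^\alpha$. For $0<\beta\le1$, let $\mathcal V_\beta(L)$ be the class of functions satisfying $0\le\sigma^2\le\bar\sigma^2$ and $|\sigma^2(x)-\sigma^2(y)|\le L\|x-y\|^\beta$. The law of $X$ is held fixed. Define
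$$R_n(\alpha,L)=\inf_T\sup\mathbb E[T-r(X_n)]^2,\qquad V_n(\alpha,\beta)=\inf_T\sup\mathbb E[T-\sigma^2(X_n)]^2.$$
The infima are over all measurable functions of the observations. These may depend on the law of $X$ and on all the constants.

In $R_n$, the supremum is over $r\in\mathcal R_\alpha(L)$, measurable $0\le\sigma\le\bar\sigma$ and exogenous errors. We write $R_n^{\rm f}$ when all errors satisfying (2) are allowed. In $V_n$, the supremum is over $r\in\mathcal R_\alpha(L_0)$, $\sigma^2\in\mathcal V_\beta(L)$ and exogenous errors satisfying (H0) below.

## 3. Assumptions and asymptotic results

Fix an orthonormal basis of $\mathcal E$. Let $X^{(j)}$ be the $j$th coordinate of $X$, and let $\Pi_px\in\mathbb R^p$ consist of the first $p$ coordinates of $x$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q(\mathbb P)$ norm. All limits are taken as $\Delta\to0$, with $n$ depending on $\Delta$.

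**(H0)** $\mathbb E(\varepsilon_i^4\mid\mathcal G^*_{i-1})\le\kappa$ a.s., where $\kappa\ge3$ is fixed.

**(H1)** There is $C_1$ such that, for every 1-Lipschitz $f:\mathcal E\to\mathbb R$ and every $t>0$,
$$\|f(X(t))-f(X(0))\|_2\le\sqrt t,\qquad \|f(X(t))-f(X(0))\|_4\le C_1\sqrt t.$$

**(H2)** There are $C_2$ and numbers $\lambda_p\in(0,1]$ such that, for all $p\ge1$ and $t,h>0$,
$$\mathbb P\big(|\Pi_p(X(t)-X(0))|\le h\big)\le C_2\Big(\frac{h^2}{p\lambda_p\min(t,1)}\Big)^{p/4}.$$

**(H3)** $X$ is adapted to a filtration with respect to which $W=(W^{(j)})_{j\ge1}$ is a sequence of independent standard Brownian motions. For each $j$, as $t\to0$,
$$\sup_s\big\|X^{(j)}(s+t)-X^{(j)}(s)-W^{(j)}(s+t)+W^{(j)}(s)\big\|_4=o(\sqrt t).$$

Put
$$\Lambda_n=\max_{p\ge1}\frac{\lambda_p}{p\,n^{4/p}}.$$

*Comments on assumptions.* Condition (H1) says that scalar Lipschitz features of the curve move diffusively. The curve itself may move much faster in norm. Condition (H2) is a small ball bound for increments and expresses that $X$ is infinite-dimensional. The $\lambda_p$ may decrease arbitrarily fast, and $\Lambda_n$ always decreases more slowly than every power of $n$. Condition (H3) is used only for the exact constants in the lower bounds. Examples are given in Section 4.

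**Theorem 3.1.** *Assume (H1)–(H3). Let $L$ depend on $\Delta$ in such a way that $\delta=L\sqrt\Delta$ stays bounded, and suppose that*
$$\text{(i)}\ \ \frac{n\delta}{\log(2+1/\delta)}\to\infty,\qquad\text{(ii)}\ \ \frac\Delta\delta=o(\Lambda_n).\tag{5}$$

*(a) We have*
$$R_n(1,L)\sim\tfrac12\,\delta\big(\delta+\sqrt{\delta^2+4\bar\sigma^2}\big).$$
*This value is attained by (3) with $\theta=2\delta/(\delta+\sqrt{\delta^2+4\bar\sigma^2})$.*

*(b) If $\delta$ is constant, then*
$$R_n^{\rm f}(1,L)\to\delta^2+2\delta\bar\sigma.$$
*This value is attained by (3) with $\theta=\delta/(\delta+\bar\sigma)$.*

**Remark 1.** For fixed $L$, part (a) gives $R_n\sim\bar\sigma L\sqrt\Delta$. The case of constant $\delta$ describes a highly persistent covariate whose one-step effect on the mean is comparable to the noise. Condition (5)(i) is a burn-in period. If $L$ is bounded below, (5)(ii) holds whenever $n$ is bounded by a power of $1/\Delta$.

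The next theorem concerns the conditional variance when the regression is unknown.

**Theorem 3.2.** *Assume (H0)–(H3). Fix $L$, $L_0$ and $\alpha\in(1/4,1]$, and suppose that (5) holds with $\delta=L\sqrt\Delta$. Then*
$$V_n(\alpha,1)\sim\sqrt{\kappa-1}\;\bar\sigma^2L\sqrt\Delta,$$
*and the same equivalence holds if $r$ is known. This value is attained by (4) with $\tau=\delta/(\bar\sigma^2\sqrt{\kappa-1})$ and any $\theta$ such that*
$$\theta\to0,\qquad\sqrt\Delta=O(\theta),\qquad(\Delta/\theta)^\alpha=o(\Delta^{1/4}).\tag{6}$$

**Remark 2.** The choice $\theta=1/\log(1/\Delta)$ satisfies (6) for every $\alpha>1/4$. When $\alpha=1$, the optimal step size of Theorem 3.1(a) also satisfies it, so one pair of recursions is minimax for both targets. In that case, omitting the factor $1-\theta/2$ changes the forecast by only $O(\sqrt\Delta)$ in $L^2$.

Without (H3), the recursions still attain the minimax exponents.

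**Theorem 3.3.** *Assume (H0)–(H2). Fix $L,L_0>0$, $\alpha,\beta\in(0,1]$ and $B\ge1$, and let $\Delta^{-1}\le n\le\Delta^{-B}$. Then*
$$R_n(\alpha,L)\asymp R^{\rm f}_n(\alpha,L)\asymp\Delta^{\alpha/(1+\alpha)}.$$
*For every $\eta>0$ there are $c,C>0$ such that, for small $\Delta$,*
$$c\big(\Delta^{\beta/(1+\beta)}+\Delta^{2\alpha+\eta}\big)\le V_n(\alpha,\beta)\le C\big(\Delta^{\beta/(1+\beta)}+\Delta^{2\alpha}\big).$$
*The upper bounds are attained by (3) with $\theta=\Delta^{\alpha/(1+\alpha)}$, and by (4) with $\theta=1/2$ and $\tau=\Delta^{\beta/(1+\beta)}$.*

*Discussion of the results.* Theorem 3.3 shows that the conclusion of Theorem 3.2 fails for $\alpha<1/4$. All the rates are polynomial in $\Delta$, and no dimension appears in them. They come from the persistence of the covariate, and they do not improve with $n$ in the range considered.

We do not analyse the particular step sizes of [6]. Under feedback with $\delta\to0$, our bounds place the risk in Theorem 3.1 asymptotically between $\bar\sigma\delta$ and $2\bar\sigma\delta$. The exact constant in that case, and the exact constants when (H3) fails, remain open.

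## 4. Application to functional diffusions

Suppose that $X$ is adapted and that its coordinates solve
$$dX^{(j)}=-a_jX^{(j)}dt+\sqrt{q_j}\,\big(\psi_j(X)\,dt+dW^{(j)}\big),\qquad j\ge1,\tag{7}$$
where the $W^{(j)}$ are independent Brownian motions, $a_j>0$, $0<q_j\le1$, $\sum_jq_j/a_j<\infty$ and $\sup_x\sum_j\psi_j(x)^2<\infty$.

**Proposition 4.1.** *Every stationary, time-reversible solution of (7) satisfies (H1) and (H2), with $\lambda_p=e^{-1}\min_{j\le p}q_j/(1+2a_j)$. If $q_j=1$ for all $j$, it also satisfies (H3).*

When $\psi=0$, the stationary solution is reversible and $(X_i)$ is a Gaussian functional autoregression. The choice $q_j=1$, $a_j=\pi^2j^2/2$ gives the stochastic heat equation, in which every curve is a Brownian bridge. Gradient reaction terms give non-Gaussian reversible examples [24]. Rapidly decreasing $q_j$ give smooth curves, to which Theorem 3.3 applies.

In the Gaussian case, the range of sample sizes allowed by (5)(ii) has the right order.

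**Corollary 4.2.** *Let $\psi=0$, $q_j=1$ and $a_j\asymp j^\nu$ with $\nu>1$. Fix $L$ and assume (5)(i). Then*
$$\frac{R_n(1,L)}{\bar\sigma L\sqrt\Delta}\longrightarrow\begin{cases}1&\text{if }\Delta^{1/(2\nu+2)}\log n\to0,\\[2pt]0&\text{if }\Delta^{1/(2\nu+2)}\log n\to\infty.\end{cases}$$

Thus, for the stochastic heat equation, storing the curves brings no first-order gain until $\log n$ is of order $\Delta^{-1/6}$.

## 5. Proof of main results

Throughout, $\rho=1-\theta$ and $\zeta_i=\sigma(X_i)\varepsilon_i$. The constants $c,C>0$ do not depend on $\Delta$ or $n$.

### Proof of Theorem 3.1

**Upper bounds.** Put $\theta_l=\theta\rho^{l-1}$ for $l\ge1$, and let $\tilde r_i=\sum_l\theta_lY_{i-l}$. Then $r(X_i)-\tilde r_i=b_i-m_i$, where
$$b_i=\sum_l\theta_l[r(X_i)-r(X_{i-l})],\qquad m_i=\sum_l\theta_l\zeta_{i-l}.$$
Let $\Gamma(l)=\mathbb E[r(X_l)-r(X_0)]^2$. By (H1), $\Gamma(l)\le\delta^2|l|$. Stationarity and the identity $\sum_k\theta_k\theta_{k+l}=\rho\theta_l/(2-\theta)$ give, as in [10],
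$$\mathbb Eb_i^2=\sum_l\theta_l\Gamma(l)-\frac12\sum_{k,l}\theta_k\theta_l\Gamma(k-l)=\frac{\sum_l\theta_l\Gamma(l)}{2-\theta}\le\frac{\delta^2}{\theta(2-\theta)}.$$
By (2), $\mathbb Em_i^2\le\bar\sigma^2\theta/(2-\theta)$. For exogenous errors, $\mathbb Eb_im_i=0$. Under feedback we use the triangle inequality. Hence
$$\mathbb E[\tilde r_i-r(X_i)]^2\le\begin{cases}\dfrac{\delta^2+\bar\sigma^2\theta^2}{\theta(2-\theta)}&\text{for exogenous errors},\\[10pt]\dfrac{(\delta+\bar\sigma\theta)^2}{\theta(2-\theta)}&\text{under (2)}.\end{cases}\tag{8}$$
The step size in (a) solves $\bar\sigma^2\theta^2=\delta^2\rho$, and the first bound then equals $\delta^2/\theta$, the stated value. With the step size in (b), the second bound equals $\delta^2+2\delta\bar\sigma$. Finally,
$$\hat r_n-\tilde r_n=\rho^{n-1}(Y_1-\tilde r_1),\tag{9}$$
which is $o(\sqrt\delta)$ in $L^2$ by (5)(i).

**Lower bounds.** We treat both parts together, using a feedback parameter $\gamma$.

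- For (a), take $\gamma=0$ and the step size $\theta$ stated in (a).
- For (b), fix $\gamma\in(0,1)$ and take $\theta=\delta/(\delta+\gamma\bar\sigma)$.

Put $h=\sqrt{\Delta/\theta}$. In both cases $\theta\asymp\delta$, $\rho$ is bounded away from zero, $h^2=o(\Lambda_n)$, and
$$L^2h^2=\delta^2/\theta.$$
Fix $A\ge1$, $\eta\in(0,1/2)$, $K\ge1$ and an integer $N\ge4$. Let $M=\lceil K/\theta\rceil$.

*Step 1: a partition whose cells are rarely revisited.* Let $p_n$ attain the maximum defining $\Lambda_n$. For $p=16$ and for $p=p_n$, take the random partition of $\mathbb R^p$ in Lemma A.0.1 with $D=2pAh/\eta$, and pull it back by $\Pi_p$. Let $\mathcal P$ be the common refinement, drawn independently of $(X,W)$.

Write $d(x)$ for the distance from $x$ to the complement of its cell. Call $x$ *deep* if $d(x)\ge Ah$. By the lemma, each $X_i$ is deep with probability at least $1-2\eta$.

Let $\ell$ be the number of lags $k\in(M,n)$ for which $X_{n-k}$ lies in the cell of $X_n$. Apply (H2) with $p=16$ when $k\Delta\le1$, and with $p=p_n$ otherwise. This gives
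$$\mathbb E\ell\le C\sum_{k>M}(k\theta)^{-4}+C_2\Big(\frac{16A^2h^2}{\eta^2\Lambda_n}\Big)^{p_n/4}.$$
Therefore
$$\theta\,\mathbb E\ell\le CK^{-3}+o(1),\tag{10}$$
where $C$ does not depend on $K$ or $N$.

*Step 2: the prior.* Let $S$ be the $4A$-periodic triangular wave with $S(z)=z$ on $[-A,A]$ and $S(z)=2A-z$ on $[A,3A]$. Write $[z]_a$ for the truncation of $z$ to $[-a,a]$, and put
$$\chi(z)=\big[S(z+A)/\sqrt A\,\big]_1.$$
Then $|\chi'|\le A^{-1/2}$ and $\chi S'=|\chi|$ almost everywhere. Moreover, $\chi=S'$ outside a fraction $A^{-1/2}$ of each period.

Give each cell an independent pair $(U,u)$. Here $U$ is uniform modulo $4A$, and $u$ is independent of $U$ with density $\pi_N(u)\propto(1-|u|^2)^{\sqrt N}$ on the unit ball of $\mathbb R^N$. For $x$ in that cell, set
$$\varphi(x)=U+\langle u,\Pi_Nx\rangle/h,\qquad g(x)=L\big[hS(\varphi(x))\big]_{d(x)}.$$
Within a cell, $g$ is built from $L$-Lipschitz functions by maxima and minima. If $x$ and $y$ lie in different cells, the open balls of radii $d(x)$ and $d(y)$ about them lie in those cells, so $d(x)+d(y)\le\|x-y\|$. Hence $g$ is $L$-Lipschitz on $\mathcal E$. Also $|g|\le ALh\le L$ for small $\Delta$.

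For $k\in\mathbb Z$, let $Z_k\in\mathbb R^N$ be the increment of $(W^{(1)},\dots,W^{(N)})/\sqrt\Delta$ between times $(n-k)\Delta$ and $(n-k+1)\Delta$. Let $(\varepsilon'_i)$ be standard Gaussian variables, independent of each other and of everything else. For $i=n-k$, define
$$Y_i=\mu_k+\bar\sigma\sqrt{1-\gamma^2}\,\varepsilon_i',\qquad\mu_k=g(X_i)-\gamma\bar\sigma\,\chi(\varphi(X_i))\langle u,Z_k\rangle,\tag{11}$$
where $u$ belongs to the cell of $X_i$.

For every realization of the prior, (11) is a model of the form (1) with
$$r=g,\qquad\sigma^2(x)=\bar\sigma^2\big\{1-\gamma^2+\gamma^2\chi(\varphi(x))^2|u|^2\big\}\le\bar\sigma^2.$$
Since $Z_k$ is a future Brownian increment, $\varepsilon_i$ is standard Gaussian given $\mathcal G_{i-1}$. Thus (2) holds, and the errors are exogenous when $\gamma=0$. It suffices to bound the Bayes risk from below.

*Step 3: reduction to one cell.* Condition on $(X,W,\mathcal P)$. Let $(U,u)$ be the pair attached to the cell of $X_n$, and put $\Phi=\varphi(X_n)$ modulo $4A$. Then $\Phi$ is uniform and independent of $u$. If $X_n$ is deep, the target is $LhS(\Phi)$. For $X_{n-k}$ in the same cell,
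$$\varphi(X_{n-k})=\Phi+\langle u,\xi_k\rangle\pmod{4A},\qquad\xi_k=\Pi_N(X_{n-k}-X_n)/h.$$

We may truncate any forecaster $T$ to $[-ALh,ALh]$, so its loss is at most $4A^2L^2h^2$. Replace the $\ell$ responses counted in Step 1 by independent $\mathcal N(0,\bar\sigma^2)$ variables. This changes the law of the data by at most $C\sqrt{\theta\ell}$ in total variation. For $\gamma=0$, this follows from Pinsker's inequality, since $g^2\le CA^2\theta$. For $\gamma>0$, it follows from the trivial bound $\mathbf 1\{\ell\ge1\}$, since $\theta$ is fixed.

After this replacement, only the responses in the cell of $X_n$ with lags $k\le M$ depend on $(\Phi,u)$. The other responses are independent of these and of $(\Phi,u)$, and we condition on them too.

Let $v\in\mathbb R^N$ be any function of $(X,W)$, and put $\partial=\partial_\Phi+\langle v,\nabla_u\rangle$. Let $\mathcal D$ be the Fisher information of the remaining responses in the direction $\partial$, averaged over $(\Phi,u)$. Apply Lemma A.0.2 on the event $E$ that $X_n$ is deep. Then use (10) and the inequality $\mathbb E(\mathbf 1_E/J)\ge\mathbb P(E)^2/\mathbb EJ$, valid for $J>0$. We obtain
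$$\frac{\mathbb E[T-g(X_n)]^2}{L^2h^2}\ge\frac{(1-A^{-1/2})^2(1-2\eta)^2}{A^{-1}+I_N\mathbb E|v|^2+\mathbb E\mathcal D}-CK^{-3/2}-o(1),\tag{12}$$
where $I_N/N\to1$ as $N\to\infty$, and $C$ does not depend on $K$ or $N$.

*Step 4: choice of the direction.* Take
$$v=\frac{\sqrt\theta}N\sum_{l=1}^M\rho^{l-1}Z_l,\qquad F_k=1+\langle v,\xi_k\rangle,\qquad G_k=\langle v,Z_k\rangle.$$
Then
$$N\,\mathbb E|v|^2\le1/(2-\theta).\tag{13}$$
Put $\xi_k^0=-\sqrt\theta\sum_{l=1}^kZ_l$. Since $M\Delta\le(K+1)h^2\to0$, (H3) gives $\max_{k\le M}\big\||\xi_k-\xi_k^0|\big\|_4\to0$.

The variables $\langle v,\xi_k^0\rangle$ and $G_k$ have means $\rho^k-1$ and $\sqrt\theta\rho^{k-1}$. Each is an average of $N$ independent products of two Gaussian variables with variances at most $K+1$. By Hölder's inequality,
$$\omega:=\max_{1\le k\le M}\Big\{\|F_k-\rho^k\|_3+\|G_k-\sqrt\theta\rho^{k-1}\|_3\Big\}\le C\sqrt{K/N}+o(1).\tag{14}$$

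*Step 5: part (a).* Here $|\partial\mu_k|\le Lh|F_k|$ and $L^2h^2/\bar\sigma^2=\theta/\rho$. Hence
$$\mathcal D\le\frac\theta\rho\sum_{k=1}^MF_k^2,\qquad\mathbb E\mathcal D\le\frac\rho{2-\theta}+CK(\omega+\omega^2).\tag{15}$$
The leading terms in (13) and (15) add up to $(1+\rho)/(2-\theta)=1$. In (12), let successively $\Delta\to0$, $N\to\infty$, $K\to\infty$, $\eta\to0$ and $A\to\infty$. This yields $R_n\ge(1-o(1))\delta^2/\theta$.

*Step 6: part (b).* Let $\iota_k$ indicate that the truncation in $g(X_{n-k})$ is inactive. With $S'$, $\chi$ and $\chi'$ evaluated at $\varphi(X_{n-k})$, we have
$$\partial\mu_k=\chi\,(LhF_k-\gamma\bar\sigma G_k)+LhF_k(\iota_kS'-\chi)-\gamma\bar\sigma\chi'F_k\langle u,Z_k\rangle.$$
Our choice of $\theta$ gives $Lh\rho=\gamma\bar\sigma\sqrt\theta$. By (14), the first term is therefore $O(\omega)$ in $L^2$.

The factor $\iota_kS'-\chi$ is bounded by 1. It vanishes if $X_{n-k}$ is deep and $|\chi|=1$. Given $(X,W,\mathcal P)$, the phase $\varphi(X_{n-k})$ is uniform, and $\langle u,Z_k\rangle^2$ has mean at most $|Z_k|^2/N$. By (14) and Hölder's inequality,
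$$\mathbb E\mathcal D\le C(A^{-1/2}+\eta)\sum_{k\ge1}\rho^{2k}+CM\omega^2,$$
where $C$ depends only on $\delta$, $\bar\sigma$ and $\gamma$. Taking limits in (12) in the same order as before gives
$$\liminf R_n^{\rm f}\ge\frac{\delta^2}\theta(2-\theta)=\delta^2+2\gamma\delta\bar\sigma.$$
Letting $\gamma\to1$ completes the proof. ∎

### Proof of Theorem 3.2

Put $s=\bar\sigma^2\sqrt{\kappa-1}$.

**Upper bound.** Let $\tau_l=\tau(1-\tau)^{l-1}$, and write $\mathcal A(z)=\sum_{l\ge1}\tau_lz_{n-l}$ for a sequence $z$. Set
$$e_i=Y_i-\tilde r_i=\zeta_i+b_i-m_i,\qquad\tilde\sigma_n^2=(1-\theta/2)\mathcal A(e^2).$$
Lemma A.0.3 and Burkholder's inequality give
$$\|b_i\|_4\le C(\Delta/\theta)^{\alpha/2},\qquad\|m_i\|_4\le C\sqrt\theta.\tag{16}$$
In particular, $\|e_i\|_4\le C$. By (9), $Y_i-\hat r_i=e_i-\rho^{i-1}e_1$. Consequently,
$$\|\hat\sigma_n^2-\tilde\sigma_n^2\|_2\le C(1+n\tau)(1-\min(\theta,\tau))^{n-2}=o(\tau).\tag{17}$$

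Squaring the relation $m_{i+1}=\rho m_i+\theta\zeta_i$ gives
$$(1-\theta/2)(\zeta_i^2+m_i^2)=\zeta_i^2+\rho\zeta_im_i+\frac{m_i^2-m_{i+1}^2}{2\theta}.$$
It follows that
$$(1-\theta/2)e_i^2-\zeta_i^2=\frac{m_i^2-m_{i+1}^2}{2\theta}-\zeta_im_i+(1-\theta/2)(b_i^2+2\zeta_ib_i-2b_im_i).$$
We apply $\mathcal A$ to each term and bound its $L^2$ norm.

- By summation by parts and (16), the first term contributes at most $C\tau$.
- The sequences $\zeta_im_i$ and $\zeta_ib_i$ are martingale differences. They contribute at most $C\sqrt\tau\,(\sqrt\theta+\|b_0\|_2)$.
- The term $b_i^2$ contributes at most $\|b_0\|_4^2$.
- In $\mathcal A(bm)$, the coefficient of $\zeta_{n-k}$ is a function of $X$ with $L^2$ norm at most $\|b_0\|_2\sum_{l<k}\tau_l\theta_{k-l}$. These sums are at most $\tau$ and add up to one over $k$. By exogeneity, $\|\mathcal A(bm)\|_2\le\bar\sigma\sqrt\tau\,\|b_0\|_2$.

Altogether,
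$$\|\tilde\sigma_n^2-\mathcal A(\zeta^2)\|_2\le C\big\{\tau+\sqrt{\tau\theta}+(\Delta/\theta)^\alpha\big\},\tag{18}$$
which is $o(\Delta^{1/4})$ by (6). Finally, $\zeta_i^2-\sigma^2(X_i)$ is an exogenous martingale difference with conditional variance at most $s^2$. The computation leading to (8) gives
$$\mathbb E[\mathcal A(\zeta^2)-\sigma^2(X_n)]^2\le\frac{\delta^2+s^2\tau^2}{\tau(2-\tau)}=(1+o(1))\,s\delta.$$

**Lower bound.** A known $r$ can be subtracted, so take $r=0$. Let the errors be i.i.d., symmetric and independent of everything else, with $\varepsilon_i^2$ gamma distributed with mean 1 and variance $\kappa-1$. For $\kappa=3$ they are Gaussian.

Repeat the construction for Theorem 3.1(a), with $s$ in place of $\bar\sigma$ in the definition of $\theta$. Set $\sigma^2=\bar\sigma^2-ALh+g$. Since $Lh\to0$, this function belongs to $\mathcal V_1(L)$ for small $\Delta$.

The signs of the responses carry no information. The variable $Y_i^2$ follows a gamma scale family with mean $\sigma^2(X_i)$ and Fisher information
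$$\frac1{(\kappa-1)\sigma^4(X_i)}=\frac{1+o(1)}{s^2}.$$
Its Kullback–Leibler divergence from the member with mean $\bar\sigma^2$ is at most $CA^2\theta$. Using that member for the replacement in Step 3, we again obtain (12). The bounds (15) hold up to a factor $1+o(1)$. Hence
$$V_n\ge(1-o(1))\delta^2/\theta=(1-o(1))\,s\delta.\qquad∎$$

### Proof of Theorem 3.3

**Upper bounds.** By Lemma A.0.3 and (2),
$$\|\tilde r_n-r(X_n)\|_2\le C\{(\Delta/\theta)^{\alpha/2}+\sqrt\theta\}.$$
In the same way, $\|\mathcal A(\zeta^2)-\sigma^2(X_n)\|_2\le C\{(\Delta/\tau)^{\beta/2}+\sqrt\tau\}$. The bounds (9), (17) and (18) remain valid for the stated step sizes, and the upper bounds follow.

**Lower bounds due to the smoothness of the target.** Apply Steps 1–3 with $\gamma=0$, $A=4$, $\eta=1/4$, $N=4$ and $v=0$. Use the Lipschitz constant $L'=\delta/\sqrt\Delta$, where $\delta=c_1\Delta^{\alpha/(1+\alpha)}$. The process $W$ plays no role, so (H3) is not needed. Condition (5)(ii) holds because $n\le\Delta^{-B}$.

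Now $\mathcal D\le\theta M/\rho\le CK$. The right-hand side of (12) is thus at least $c/K-CK^{-3/2}-o(1)$, which is bounded away from zero for a large fixed $K$. The Bayes risk is therefore at least $c\delta$.

The function $g$ is $L'$-Lipschitz and bounded by $4L'h\to0$. Its Hölder constant of order $\alpha$ is at most
$$(8L'h)^{1-\alpha}L'^{\alpha}\le Cc_1^{(1+\alpha)/2}.$$
Hence $g\in\mathcal R_\alpha(L)$ if $c_1$ is small, which proves the bound for $R_n\le R_n^{\rm f}$. The same argument, with $\beta$ in place of $\alpha$ and the variance model of the preceding proof, gives $V_n\ge c\Delta^{\beta/(1+\beta)}$.

**Lower bound due to the unknown mean.** We follow [17]. With $\eta$ as in the theorem, put $h_0=\Delta^{1/2+\eta/(4\alpha)}$. By (H2), we can fix $p$ so large that, with probability tending to one, the points $\Pi_pX_1,\dots,\Pi_pX_n$ are more than $2h_0\sqrt p$ apart.

Fix $Q$ such that $nh_0^{\alpha(Q+1)}\to0$. Let $(w_z)_{z\in\mathbb Z^p}$ be bounded i.i.d. variables whose first $Q$ moments are those of $\mathcal N(0,1)$. Gauss quadrature provides such a law. Let $\Psi(y)=\prod_j\cos(\pi y_j/2)$ on $[-1,1]^p$ and $\Psi=0$ elsewhere, so that $\sum_z\Psi(y-z)^2=1$.

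With independent Gaussian errors and $a=c_2h_0^\alpha$, compare the model $r=0$, $\sigma^2=\bar\sigma^2$ with
$$r(x)=a\sum_zw_z\Psi(\Pi_px/h_0-z),\qquad\sigma^2=\bar\sigma^2-a^2.$$
This $r$ is bounded by $Ca$ and is $Ca/h_0$-Lipschitz. It therefore lies in $\mathcal R_\alpha(L_0)$ if $c_2$ is small.

Given separated design points, the values $r(X_i)$ are independent, and their first $Q$ moments are those of $\mathcal N(0,a^2)$. Expand the translates of the Gaussian density in $L^1$ to order $Q$. This shows that the two laws of each response differ by $O(a^{Q+1})$ in total variation. The two laws of the sample thus differ by $o(1)$. The two-point bound gives $V_n\ge ca^4\ge c\Delta^{2\alpha+\eta}$. ∎

### Proof of Proposition 4.1

For (H1) we use the argument of [19]. Let $f$ be smooth and 1-Lipschitz, and let it depend on finitely many coordinates. Write $\mathcal L$ for the generator of (7). By Itô's formula,
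$$\mathcal M_t=f(X(t))-f(X(0))-\int_0^t\mathcal Lf(X(s))\,ds$$
is a martingale with bracket at most $t$. Let $\mathcal M'_t$ be the same functional of the path reversed on $[0,t]$. It has the same law as $\mathcal M_t$, and
$$f(X(t))-f(X(0))=(\mathcal M_t-\mathcal M'_t)/2.$$
The Itô isometry and Burkholder's inequality give the two bounds for $f$. Every 1-Lipschitz function is a pointwise limit of such functions, so Fatou's lemma gives (H1).

For (H2), put $t'=\min(t,1)$ and condition on the past at time $t-t'$. Girsanov's theorem removes $\psi_1,\dots,\psi_p$ on $[t-t',t]$. Under the new measure $\mathbb Q$, the first $p$ coordinates of $X(t)$ are independent Gaussian variables with variances at least $t'q_j/(1+2a_j)\ge et'\lambda_p$.

A ball of radius $h$ in $\mathbb R^p$ has volume at most $(2\pi eh^2/p)^{p/2}$. Its $\mathbb Q$-probability is therefore at most $(h^2/(p\lambda_pt'))^{p/2}$. Since $\psi$ is bounded, $d\mathbb P/d\mathbb Q$ is bounded in $L^2(\mathbb Q)$ uniformly in $p$ and $t$. The Cauchy–Schwarz inequality gives (H2).

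Finally, by stationarity and variation of constants, $X^{(j)}(s)$ is the sum of a Gaussian variable and a bounded one. The integrated drift over an interval of length $t$ is thus $O(t)$ in $L^4$. This gives (H3) when $q_j=1$. ∎

### Proof of Corollary 4.2

Taking $p=\lceil\log n\rceil$ gives $\Lambda_n\ge c(\log n)^{-\nu-1}$. The first case therefore follows from Theorem 3.1(a).

For the second case we use a Hermite truncation, as in [25]. The normalized Hermite polynomials $H_{\mathbf k}$ of the stationary law are eigenfunctions of $-\mathcal L$, with eigenvalues $a_{\mathbf k}=\sum_jk_ja_j$. Write $r=\sum c_{\mathbf k}H_{\mathbf k}$. By (H1),
$$2\sum c_{\mathbf k}^2(1-e^{-ta_{\mathbf k}})\le L^2t.$$
Letting $t\to0$ gives $\sum a_{\mathbf k}c_{\mathbf k}^2\le L^2/2$.

For every $t>0$, the number of indices with $a_{\mathbf k}\le J$ is at most
$$e^{tJ}\prod_j(1-e^{-ta_j})^{-1}\le\exp(tJ+Ct^{-1/\nu}).$$
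Take $t=J^{-\nu/(\nu+1)}$ and $J=c(\log n)^{\nu+1}$ with $c$ small. This number is then at most $n^{1/8}$.

Estimate $c_{\mathbf k}$ by the sample mean $\hat c_{\mathbf k}$ of $Y_iH_{\mathbf k}(X_i)$. The spectral gap gives $\mathbb E(\hat c_{\mathbf k}-c_{\mathbf k})^2\le C/(n\Delta)\le Cn^{-1/2}$. By the Cauchy–Schwarz inequality,
$$\Sigma=\sum_{a_{\mathbf k}\le J}(\hat c_{\mathbf k}-c_{\mathbf k})H_{\mathbf k}(X_n)$$
satisfies $\mathbb E|\Sigma|\le Cn^{-1/8}$. Truncate the forecast $\sum_{a_{\mathbf k}\le J}\hat c_{\mathbf k}H_{\mathbf k}(X_n)$ to $[-L,L]$. Its risk is at most
$$L^2/J+2\,\mathbb E\min(2L,|\Sigma|)^2=O\big((\log n)^{-\nu-1}\big)=o(\sqrt\Delta).\qquad∎$$

## References

[1] Ferraty F, Vieu P. Nonparametric functional data analysis. New York: Springer; 2006.

[2] Laïb N, Louani D. Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. J Multivariate Anal. 2010;101:2266–2281.

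[3] Chaouch M. Volatility estimation in a nonlinear heteroscedastic functional regression model with martingale difference errors. J Multivariate Anal. 2019;170:129–148.

[4] Amiri A, Crambes C, Thiam B. Recursive estimation of nonparametric regression with functional covariate. Comput Stat Data Anal. 2014;69:154–172.

[5] Stadtmüller U, Tsybakov AB. Nonparametric recursive variance estimation. Statistics. 1995;27:55–63.

[6] Aboubacar A, Chaouch M. Real-time estimation for functional stochastic regression models. J Stat Comput Simul. 2020. doi:10.1080/00949655.2020.1746786.

[7] Mas A. Lower bound in regression for functional data by representation of small ball probabilities. Electron J Stat. 2012;6:1745–1778.

[8] Adcock B, Maier G, Parhi R. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.

[9] Muth JF. Optimal properties of exponentially weighted forecasts. J Amer Statist Assoc. 1960;55:299–306.

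[10] Cox DR. Prediction by exponentially weighted moving averages and related methods. J Roy Statist Soc Ser B. 1961;23:414–422.

[11] Nelson DB, Foster DP. Asymptotic filtering theory for univariate ARCH models. Econometrica. 1994;62:1–41.

[12] Foster DP, Nelson DB. Continuous record asymptotics for rolling sample variance estimators. Econometrica. 1996;64:139–174.

[13] Franke J. Minimax-robust prediction of discrete time series. Z Wahrsch Verw Gebiete. 1985;68:337–364.

[14] Baby D, Wang YX. Online forecasting of total-variation-bounded sequences. arXiv:1906.03364.

[15] Bernardi E, Lanconelli A, Lauria CSA. A novel theoretical framework for exponential smoothing. arXiv:2403.04345.

[16] Fan J, Fan Y, Jiang J. Dynamic integration of time- and state-domain methods for volatility estimation. J Amer Statist Assoc. 2007;102:618–631.

[17] Wang L, Brown LD, Cai TT, Levine M. Effect of mean on variance function estimation in nonparametric regression. Ann Statist. 2008;36:646–664.

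[18] Shen Y, Gao C, Witten D, Han F. Optimal estimation of variance in nonparametric regression with random design. arXiv:1902.10822.

[19] Lyons TJ, Zheng W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque. 1988;157–158:249–271.

[20] Naor A, Peres Y, Schramm O, Sheffield S. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. Duke Math J. 2006;134:165–197.

[21] Charikar M, Chekuri C, Goel A, Guha S, Plotkin S. Approximating a finite metric by a small number of tree metrics. Proc 39th FOCS; 1998. p. 379–388.

[22] Lee JR, Naor A. Extending Lipschitz functions via random metric partitions. Invent Math. 2005;160:59–95.

[23] Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli. 1995;1:59–79.

[24] Da Prato G, Zabczyk J. Ergodicity for infinite dimensional systems. Cambridge: Cambridge University Press; 1996.

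[25] Adcock B, Griebel M, Maier G. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

## Appendix

The first lemma is the ball-carving construction; see [21,22].

**Lemma A.0.1.** *For $p\ge1$ and $D>0$, there is a random countable Borel partition of $\mathbb R^p$ into cells of diameter at most $2D$ with the following property. Each fixed ball of radius $a<D$ lies in a single cell with probability at least $1-2pa/D$.*

*Proof.* Take a unit-rate Poisson process of centres and arrival times on $\mathbb R^p\times(0,\infty)$. Assign each point to the earliest centre within distance $D$. The ball $B(z,a)$ lies in one cell if the earliest centre in $B(z,D+a)$ belongs to $B(z,D-a)$. This event has probability $((D-a)/(D+a))^p\ge1-2pa/D$. ∎

The next lemma is a weighted van Trees inequality [23]. The functions $S$, $\chi$ and $\pi_N$ are those of Step 2.

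**Lemma A.0.2.** *Let $\Phi$ be uniform modulo $4A$, and let $u$ be independent of $\Phi$ with density $\pi_N$. Given $(\Phi,u)$, let $y$ have finitely many independent coordinates from a Gaussian location family or a gamma scale family. Suppose that their parameters are Lipschitz in $(\Phi,u)$, with scales bounded away from zero. For $v\in\mathbb R^N$, put $\partial=\partial_\Phi+\langle v,\nabla_u\rangle$ and $\mathcal D=\mathbb E[\partial\log p(y\mid\Phi,u)]^2$. Then every estimator $T$ satisfies*
$$\mathbb E[T(y)-S(\Phi)]^2\ge\frac{(1-A^{-1/2})^2}{A^{-1}+I_N|v|^2+\mathcal D},\qquad I_N=\frac{\sqrt N(N+2\sqrt N)}{\sqrt N-1}.$$

*Proof.* We may assume $|T|\le A$. The joint density $q$ is periodic in $\Phi$ and vanishes on $|u|=1$. Integration by parts gives
$$\int(T-S)\,\partial(\chi q)=\mathbb E[\chi(\Phi)S'(\Phi)]\ge1-A^{-1/2}.$$
Moreover,
$$\frac{\partial(\chi q)}q=\chi'+\chi\langle v,\nabla\log\pi_N\rangle+\chi\,\partial\log p.$$
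The third term is centred given $(\Phi,u)$, and the second is centred given $\Phi$. The three terms are therefore orthogonal.

Put $k=\sqrt N$. The variable $|u|^2$ has the $\mathrm{Beta}(N/2,k+1)$ law. By rotation invariance,
$$\mathbb E\langle v,\nabla\log\pi_N\rangle^2=\frac{4k^2|v|^2}N\,\mathbb E\frac{|u|^2}{(1-|u|^2)^2}=\frac{k(N+2k)}{k-1}|v|^2.$$
Since $|\chi|\le1$ and $|\chi'|\le A^{-1/2}$, the Cauchy–Schwarz inequality gives the result. ∎

**Lemma A.0.3.** *Assume (H1). If $|f(x)-f(y)|\le L\|x-y\|^\alpha$ with $0<\alpha\le1$, then*
$$\|f(X(t))-f(X(0))\|_4\le(1+C_1)Lt^{\alpha/2}.$$

*Proof.* Put $\lambda=Lt^{(\alpha-1)/2}$ and $f_\lambda(x)=\inf_y\{f(y)+\lambda\|x-y\|\}$. This function is $\lambda$-Lipschitz, and
$$0\le f-f_\lambda\le\sup_{z\ge0}(Lz^\alpha-\lambda z)\le Lt^{\alpha/2}.$$
Applying (H1) to $f_\lambda/\lambda$ gives the bound. ∎
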